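# Predefined-time exact differentiation under state-dependent bounds: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing predefined-time exact differentiators of order $n$ assume that $|y^{(n+1)}|$ is bounded by a known function of time. We consider instead $|y^{(n+1)}|\le\Phi(t,y,\dot y,\dots,y^{(n)})$, with $\Phi$ known, continuous and positive, so that the bound depends on the derivatives to be estimated. We prove that exact differentiation, robust to small noise, is possible for every initial time and deadline if and only if the admissible signals have no hidden oscillations, in a sense made precise below. In that case, Levant's differentiator with a switched gain solves the problem from every initial condition. For sufficiently small noise, depending on the signal, the initial condition and the horizon, its gain is bounded and its error is optimal up to a constant factor.

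For $n=1$ the condition holds for every $\Phi$. For $\Phi=1+\sum_{j=1}^n|y^{(j)}|^{p_j}$ with $p_j>0$, it holds if and only if $jp_j\le n+1$ and $1/(jp_j)+1/p_n\ge1$ for $1\le j<n$. We also characterize the bounds for which the output can be kept bounded on finite horizons under bounded noise of any size.

## 1. Introduction

An exact differentiator recovers the first $n$ derivatives of a measured signal $y$ in finite time. It is a basic component of unknown input observers and of output-feedback sliding-mode controllers [2]. Its guarantees depend on what is known about $y^{(n+1)}$.

When $|y^{(n+1)}|$ is bounded by a known constant, Levant's differentiator [2] converges in finite time. Fixed-time and predefined-time designs are given in [6, 7, 8, 9]. For the same class, Seeber and Haimovich [11] recently constructed differentiators of every order that are exact from the beginning and have optimal worst-case error under noise.

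When the bound is a known continuous function $L(t)$, Levant and Livne proved convergence for small initial errors [4]. They obtained global convergence when $|\dot L|/L$ is bounded [5]. Under the latter assumption, Aldana-López et al. [1] used a time base generator (*TBG*), a gain that diverges at the deadline, to make the first-order differentiator converge before a predefined time. Gómez-Gutiérrez et al. [10] extended this to every order.

However, if $y$ is the output of a nonlinear system, the model bounds $y^{(n+1)}$ by a function of the state. A valid $L(t)$ then depends on the unknown initial state, which is what a predefined-time guarantee should not depend on. Oliveira, Estrada and Fridman [12] obtain global differentiators for plants that admit a norm observer, which supplies a bound online. But already for $\ddot y=\dot y^3$, a bound on the measured output gives no bound on $\ddot y$.

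In this work we allow any known continuous positive bound $\Phi(t,y,\dots,y^{(n)})$. The contribution with respect to [1, 10] is as follows.

- Theorem 2 characterizes the bounds for which predefined-time exact differentiation, robust to small noise, is possible for every initial time and deadline. Whenever any algorithm achieves this, a switched sliding-mode differentiator does. For sufficiently small noise, its error at each signal and time is optimal up to a constant factor (Proposition 1).
- Theorem 3 shows that the first-order problem is solvable for every such $\Phi$, however fast it grows. At higher orders it determines the solvable power laws exactly, including the borderline exponents.
- Theorem 4 characterizes the bounds for which the output can also be kept bounded, on finite horizons, under bounded noise of any size.

To our knowledge, no earlier predefined-time differentiator allows such bounds. The closest works are [1, 10], from which we take the TBG gain, and [4], whose local argument we adapt to a gain that depends on the estimate. Gains updated from the estimate appear in [14], switching by monitoring functions in [13], and sequences of observers for growing state bounds in [15]. Our solvability conditions are relatives of the compactness condition and the Nagumo-type estimates of boundary value theory [16, 17]. The new element of the design is a test that certifies, with no bound on the state, that the TBG gain can be switched off.

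Section 2 states the problem and the preliminary results. Section 3 contains the algorithm and the main theorems. Section 4 compares them with earlier work through examples, and Section 5 concludes.

**Notation.** For $\xi=(\xi_0,\dots,\xi_n)$, $|\xi|=\max_i|\xi_i|$. For $a>0$, $\lfloor w\rceil^a=|w|^a\operatorname{sign}w$. The symbol $\lfloor w\rceil^0$ is the sign function with the set value $[-1,1]$ at zero. The intervals $I,J$ are compact, nondegenerate and contained in $\mathbb R_+$. We write $\|g\|_I$ for the supremum of $|g|$ on $I$, which is an essential supremum for derivatives of order $n+1$.

## 2. Problem statement and preliminaries

### 2.1. Problem statement

Fix $n\ge1$ and a continuous function $\Phi:\mathbb R_+\times\mathbb R^{n+1}\to(0,\infty)$. For a signal $y$ write $x=(y,\dot y,\dots,y^{(n)})$, and likewise $x_k$ for $y_k$. The set $\mathcal Y(I)$ of *admissible* signals consists of the $y\in C^n(I)$ with $y^{(n)}$ absolutely continuous and

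$$|y^{(n+1)}(t)|\le\Phi(t,x(t))\quad\text{for almost all }t\in I.\tag{1}$$

The measurement is $u=y+\eta$, where $\eta$ is measurable and $|\eta(t)|\le N$. The noise bound $N$ is unknown.

**Problem 1.** Given $t_0\ge0$ and $T_c>0$, find a causal algorithm with input $u$ and output $z\in\mathbb R^{n+1}$ such that, for every $T\ge t_0+T_c$ and $y\in\mathcal Y([t_0,T])$:

- (*exactness*) if $\eta=0$, then $z=x$ on $[t_0+T_c,T]$;
- (*robustness*) $z$ is defined on $[t_0,T]$ for small $N$, and $\sup_{t\in[t_0+T_c,T]}|z(t)-x(t)|\to0$ as $N\to0$, uniformly in $\eta$.

Exactness says that $T_c$ is an upper bound for the settling time (*UBST*).

**Remark 1.** The signals of [1] correspond to $n=1$ and $\Phi=L(t-t_0)$ with $|\dot L|/L$ bounded. We use an arbitrary horizon $T$, unknown to the algorithm, because solutions of (1) may escape in finite time.

### 2.2. Admissible signals and hidden oscillations

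Taylor's formula and the equivalence of norms on polynomials of degree at most $n$ give the Landau–Kolmogorov inequality. There is $K=K(n)\ge1$ such that, on any interval $J$ of length $h$,

$$\|g^{(j)}\|_J\le K\big(h^{-j}\|g\|_J+h^{n+1-j}\|g^{(n+1)}\|_J\big),\qquad0\le j\le n.\tag{2}$$

We use two elementary facts.

**(F1)** Suppose that the lengths of $J_k$ are bounded away from zero, $\|g_k\|_{J_k}\to0$, and $\|g_k^{(n+1)}\|_{J_k}$ is bounded. Then $\|g_k^{(j)}\|_{J_k}\to0$ for $j\le n$. This follows from (2) on subintervals of arbitrarily small fixed length.

**(F2)** Let $1/\tau(\rho)=\rho+1+\max\{\Phi(t,\xi):t\le\rho+1,\ |\xi|\le\rho+1\}$. If $y$ is admissible, $s\le\rho$ and $|x(s)|\le\rho$, then $|x(t)-x(s)|\le|t-s|/\tau(\rho)$ for $|t-s|\le\tau(\rho)$. Indeed, $|\dot x|\le1/\tau(\rho)$ there as long as $|x|\le\rho+1$.

**Definition 1.** The bound $\Phi$ *has hidden oscillations* on $I$ if there are $y,y_1,y_2,\ldots\in\mathcal Y(I)$ with

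$$\|y_k-y\|_I\to0\qquad\text{and}\qquad\min_{t\in I}|x_k(t)|\to\infty.$$

It satisfies condition **(H)** if it has hidden oscillations on no interval.

**Lemma 1.** *Assume (H). If $y,y_k\in\mathcal Y(I)$ and $\|y_k-y\|_I\to0$, then $\|x_k-x\|_I\to0$.*

*Proof.* It suffices to show that every subsequence has a further subsequence with this property. By (H), we may thus assume that $x_k(s_k)$ is bounded for some $s_k\in I$. By (F2), the $x_k$ are uniformly bounded on intervals $J_k\ni s_k$ of fixed length. Then (1) and (F1) give $\|x_k-x\|_{J_k}\to0$.

For large $k$, let $I_k\supset J_k$ be the largest subinterval of $I$ on which $|x_k-x|\le1$. Again (1) and (F1) give $\|x_k-x\|_{I_k}\to0$. By continuity and maximality, $I_k=I$ for large $k$. ∎

### 2.3. Levant's differentiator with constant and state-dependent gains

With a gain $\ell>0$ and $z_{n+1}:=0$, Levant's differentiator is

$$\dot z_i=z_{i+1}-\lambda_i\,\ell^{\frac{i+1}{n+1}}\lfloor z_0-u\rceil^{\frac{n-i}{n+1}},\qquad i=0,\dots,n.\tag{3}$$

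It is understood as a differential inclusion, and all statements refer to every maximal solution. For bounded $\ell$ and $u$, the right-hand side grows at most linearly in $z$, so Gronwall's inequality bounds $z$ on finite horizons.

The error $e=z-x$ obeys the same equations with $e_0-\eta$ in place of $z_0-u$, and with $e_{n+1}:=-y^{(n+1)}$. For $\Lambda>0$ put

$$\langle e\rangle_\Lambda=\max_{0\le i\le n}(|e_i|/\Lambda)^{1/(n+1-i)}.$$

Then

$$\langle e\rangle_{\Lambda'}\le(\Lambda/\Lambda')^{\frac1{n+1}}\langle e\rangle_\Lambda\ \text{ if }\Lambda'\ge\Lambda,\qquad\langle e\rangle_{\Lambda'}\le2\langle e\rangle_\Lambda\ \text{ if }\Lambda'\ge\Lambda/2.\tag{4}$$

**Theorem 1** (Levant [2, 3]). *There are $\lambda_0,\dots,\lambda_n>0$ and $\Theta>0$ such that, if $\ell=1$, $\eta=0$, $|y^{(n+1)}|\le1$ and $|e(0)|\le1$, then $e(t)=0$ for $t\ge\Theta$.*

We fix such constants. The next lemma is a form of the contraction argument of [3].

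**Lemma 2.** *There are $C\ge1$ and $\gamma\in(0,1/2]$, depending only on $n$ and the $\lambda_i$, with the following properties. Let $\Lambda,r>0$ and $\langle e(s)\rangle_\Lambda\le r$.*

*(i) Suppose that $s'\le s+\Theta r$ and that, on $[s,s']$,*

$$|\ell/\Lambda-1|\le\gamma,\qquad|y^{(n+1)}|\le(1+\gamma)\Lambda,\qquad|\eta|\le\gamma\Lambda r^{n+1}.$$

*Then $\langle e\rangle_\Lambda\le Cr$ on $[s,s']$. If $s'=s+\Theta r$, then also $\langle e(s')\rangle_\Lambda\le r/4$.*

*(ii) Suppose that $\ell=\Lambda\ge|y^{(n+1)}|$ on an interval $[s,s']$ of any length, and that $N>0$. Put $\nu=(N/(\gamma\Lambda))^{1/(n+1)}$. Then $\langle e(t)\rangle_\Lambda\le C\max\{r,\nu\}$ on $[s,s']$, and $\langle e(t)\rangle_\Lambda\le C\nu$ for $s+2\Theta r\le t\le s'$.*

*Proof.* The substitution $e_i(t)=\Lambda r^{n+1-i}E_i((t-s)/r)$ reduces (i) to $\Lambda=r=1$ and $s=0$. Gronwall's inequality gives one $C$ for all $\gamma\le1/2$.

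If the last claim of (i) failed for every $\gamma$, there would be solutions with $\gamma\to0$ and $\langle e(\Theta)\rangle_1>1/4$. They are uniformly bounded and Lipschitz, so a subsequence converges uniformly. The equations with $i<n$ pass to the limit. The limit also satisfies $|\dot e_n+\lambda_n\operatorname{sign}e_0|\le1$ where $e_0\ne0$, and $|\dot e_n|\le\lambda_n+1$ almost everywhere. Thus it is an error trajectory as in Theorem 1 and vanishes at $\Theta$, a contradiction.

For (ii), apply (i) on consecutive intervals with radii $r_k=\max\{2^{-k}r,\nu\}$. The intervals with $r_k>\nu$ have total length less than $2\Theta r$. ∎

We now let the gain depend on the estimate. It is essential below that $\varepsilon$ does not depend on the future size $R$ of the signal.

**Lemma 3.** *For all $\rho,h>0$ there is $\varepsilon\in(0,1]$ such that, for all $T,R>0$, there is $N'>0$ with the following property. Suppose that $y\in\mathcal Y([s,T])$ and*

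$$s\le\rho,\quad|x(s)|\le\rho,\quad\|x\|_{[s,T]}\le R,\quad|e(s)|\le\varepsilon,\quad N\le N'.$$

*Then every solution of (3) with $\ell=\Phi(t,z)$ exists on $[s,T]$ and satisfies $\ell\le3\Phi(t,x)$. Moreover, with $c=2C^{n+1}/\gamma$, for $s+h\le t\le T$,*

$$|e_i(t)|\le c\,\Phi(t,x(t))^{\frac i{n+1}}N^{\frac{n+1-i}{n+1}},\qquad i=0,\dots,n.\tag{5}$$

*Proof.* We may take $N>0$, since zero noise satisfies every positive bound. Put $\Lambda(t)=\Phi(t,x(t))$ and $\nu(t)=(N/(\gamma\Lambda(t)))^{1/(n+1)}$.

On compact sets, $\Phi$ is uniformly continuous and bounded away from zero. Hence, by (F2), for each $\rho'$ there is $\bar r(\rho')>0$, independent of $y$, such that $\sigma\le\rho'$ and $|x(\sigma)|\le\rho'$ imply

$$\left|\frac{\Phi(t,x(t)+\xi)}{\Lambda(\sigma)}-1\right|\le\gamma\quad\text{for }0\le t-\sigma\le\Theta\bar r(\rho'),\ \ \langle\xi\rangle_{\Lambda(\sigma)}\le2C\bar r(\rho').\tag{6}$$

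*One step.* For such a $\sigma$, suppose that $\max\{\langle e(\sigma)\rangle_{\Lambda(\sigma)},\nu(\sigma)\}\le r\le\bar r(\rho')$, and let $\sigma'=\sigma+\Theta r$. As long as $\langle e\rangle_{\Lambda(\sigma)}\le2Cr$, (6) gives the hypotheses of Lemma 2(i), which improves this bound to $Cr$. So the solution exists up to $\min\{\sigma',T\}$, and there

$$\langle e\rangle_{\Lambda(\sigma)}\le Cr,\qquad\tfrac12\Lambda(\sigma)\le\Lambda(t)\le\tfrac32\Lambda(\sigma),\qquad\ell\le3\Lambda(t).$$

If $\sigma'\le T$, then (4) gives $\langle e(\sigma')\rangle_{\Lambda(\sigma')}\le r/2$. Also $\nu(\sigma')\ge\nu(\sigma)/2$.

*Iteration.* Let $\underline\Phi=\min\{\Phi(t,\xi):t\le\rho,\ |\xi|\le\rho\}$ and

$$\hat r=\min\Big\{1,\ \bar r(\rho+1),\ \frac{\min\{h,\tau(\rho)\}}{2\Theta}\Big\},\qquad\varepsilon=\min\{1,\underline\Phi\,\hat r^{\,n+1}\}.$$

Then $\langle e(s)\rangle_{\Lambda(s)}\le\hat r$. Choose $N'$ so that $\nu(t)\le\bar r(T+R)$ whenever $t\le T$ and $|x(t)|\le R$. Define

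$$\sigma_0=s,\qquad r_k=\max\{2^{-k}\hat r,\nu(\sigma_k)\},\qquad\sigma_{k+1}=\sigma_k+\Theta r_k.$$

We show inductively that $\langle e(\sigma_k)\rangle_{\Lambda(\sigma_k)}\le r_k$.

- Before the first index with $r_k=\nu(\sigma_k)$, we have $\sigma_{k+1}<s+2\Theta\hat r$. By (F2), the step applies with $\rho'=\rho+1$.
- If $r_k=\nu(\sigma_k)$, the step applies with $\rho'=T+R$. It gives $\nu(\sigma_{k+1})\ge r_k/2\ge2^{-k-1}\hat r$, so $r_{k+1}=\nu(\sigma_{k+1})$.

In both cases $r_{k+1}\ge r_k/2$, which closes the induction. Since $\nu$ is bounded away from zero, finitely many steps reach $T$. Every $t\ge s+h$ lies in a step of the second kind. There $\langle e(t)\rangle_{\Lambda(\sigma_k)}\le C\nu(\sigma_k)$ and $\Lambda(\sigma_k)\le2\Lambda(t)$, which gives (5). ∎

## 3. Main result

For $m=0,1,\dots$ let

$$t_m=t_0+T_c(1-2^{-m}),\quad h_m=t_{m+1}-t_m,\quad J_m=[t_m+h_m/2,\ t_{m+1}],\quad\ell_m=(4C)^{(n+1)m}.$$

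Thus $\ell_m$ is a fixed power of the TBG gain $T_c/(T_c-(t-t_0))$, sampled at $t_m$. Given thresholds $\delta_m>0$, the algorithm runs (3) from an arbitrary $z(t_0)$, starting with stage $0$.

1. *Stage $m$.* Use $\ell=\ell_m$ on $[t_m,t_{m+1})$. On $J_m$, also integrate the scalar equation
$$\dot v=-\Phi(t,z)\lfloor v-z_n\rceil^0,\tag{7}$$
with $v=z_n$ at the left end of $J_m$.
2. *Test.* Accept stage $m$ if
$$|z|\le m,\qquad|z_0-u|\le\delta_m,\qquad|v-z_n|\le\delta_m\qquad\text{throughout }J_m.\tag{8}$$
Otherwise continue with stage $m+1$.
3. *Tracking.* Once a stage $m$ is accepted, use $\ell=\Phi(t,z)$ for all $t\ge t_{m+1}$.

The state $z$ is never reset. The variable $v$ checks that the estimate itself nearly satisfies (1).

**Theorem 2.** *Problem 1 is solvable for every $t_0\ge0$ and $T_c>0$ if and only if $\Phi$ satisfies (H).*

*If (H) holds, there are thresholds $\delta_m$, depending only on $\Phi,t_0,T_c$ and the $\lambda_i$, for which the algorithm above is a solution. More precisely, for all $T\ge t_0+T_c$ and $R>0$ there are $m^*$ and $N^*>0$ with the following property. If $y\in\mathcal Y([t_0,T])$, $\|x\|_{[t_0,T]}\le R$, $|z(t_0)|\le R$ and $N\le N^*$, then:*

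*(a) the solution exists on $[t_0,T]$, a stage $m\le m^*$ is accepted, and $\ell(t)\le\max\{\ell_{m^*},3\Phi(t,x(t))\}$;*

*(b) the estimate (5) holds on $[t_{m+2},T]$.*

*In particular, without noise, $z=x$ from the time $t_{m+2}<t_0+T_c$ on, for every admissible signal and initial condition. Moreover, $T_c$ is the least UBST of the algorithm.*

*Proof.* We first prove necessity. Then we choose the thresholds so that acceptance implies a small error, and show that some stage is accepted.

*Part 1: necessity.* Let $y,y_k$ be as in Definition 1 on $I=[a,b]$. Suppose that Problem 1 has a solution for $t_0=a$ and $T_c=b-a$. By exactness, the input $y_k$ gives $z(b)=x_k(b)$, which diverges. But this input is also $y$ with the noise $y_k-y$, so robustness gives $z(b)\to x(b)$. This is a contradiction.

*Part 2: the thresholds.* Assume (H). Let $\varepsilon_m$ be given by Lemma 3 for $\rho=m+1+t_0+T_c$ and $h=h_{m+1}$. We claim that there is $\delta_m\in(0,1]$ such that, for every $y\in\mathcal Y(J_m)$ and every solution of (3), (7) on $J_m$ with $\ell=\ell_m$,

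$$\text{(8) and }N\le\delta_m\quad\Longrightarrow\quad|e(t_{m+1})|\le\varepsilon_m.\tag{9}$$

Otherwise there are counterexamples $(y_k,u_k,z^k,v^k)$ with thresholds tending to zero. By (3) and (8), the $z^k$ are uniformly bounded and Lipschitz. Along a subsequence, $z^k\to\bar z$ uniformly. Then $v^k\to\bar z_n$ and $y_k\to\bar z_0$ uniformly.

For $i<n$ the correction terms in (3) tend to zero, so $\dot{\bar z}_i=\bar z_{i+1}$. Passing to the limit in (7) gives

$$|\bar z_n(t)-\bar z_n(s)|\le\int_s^t\Phi(\sigma,\bar z(\sigma))\,d\sigma\qquad(s\le t).$$

Hence $\bar z_0$ is admissible, with derivative vector $\bar z$. Lemma 1 gives $x_k\to\bar z$ uniformly. So $z^k-x_k\to0$, which contradicts the choice of the counterexamples and proves (9).

*Part 3: acceptance.* We claim that there are numbers $N_m>0$ and a nondecreasing integer function $m^*(R)$ with the following property. Stage $m$, if reached, is accepted whenever $m\ge m^*(R)$, $N\le N_m$ and

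$$|z(t_0)|\le R,\qquad\|y\|_{[t_0,t_1]}\le R,\qquad|x|\le R\ \text{ on }[t_1,t_{m+1}].\tag{10}$$

Take $0<N\le\gamma$. Choose $m_0\ge1$ with $\ell_{m_0}\ge\max\{\Phi(t,\xi):t\le t_0+T_c,\ |\xi|\le R\}$, and let $m\ge m_0$. By Gronwall's inequality there is $S=S(R)\ge1$ such that

$$\langle e(t_j)\rangle_{\ell_j}\le4^{-j}S\tag{11}$$

for $j=m_0$. Note that $\nu_j:=(N/(\gamma\ell_j))^{1/(n+1)}\le4^{-j}S$. If (11) holds for some $j$ with $m_0\le j<m$, Lemma 2(ii) gives $\langle e(t_{j+1})\rangle_{\ell_j}\le C4^{-j}S$. By (4), passing to $\ell_{j+1}$ divides this bound by $4C$. Thus (11) holds up to $j=m$.

Since $h_m=2^{-m-1}T_c$, we can choose $m^*(R)\ge\max\{m_0,R+1\}$ such that $2\Theta4^{-m}S\le h_m/2$ for all $m\ge m^*(R)$. All these choices can be made nondecreasing in $R$. For such $m$, Lemma 2(ii) gives $\langle e\rangle_{\ell_m}\le C\nu_m$ on $J_m$. So $\bar e:=\|e\|_{J_m}$ tends to zero with $N$, at a rate depending only on $m$. Since $|x|\le m-1$ on $J_m$, the first two conditions in (8) hold for small $N$.

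For the third, let $\zeta=v-y^{(n)}$, so that initially $|\zeta|\le\bar e$. Where $|\zeta|>\bar e$, the signs of $v-z_n$ and $\zeta$ agree, and $\frac{d}{dt}|\zeta|\le\Phi(t,x)-\Phi(t,z)$. Therefore

$$|v-z_n|\le2\bar e+\int_{J_m}|\Phi(t,x)-\Phi(t,z)|\,dt.$$

By uniform continuity of $\Phi$ on $J_m\times\{|\xi|\le m\}$, this is at most $\delta_m$ for small $N$. The claim follows.

*Part 4: tracking.* Let $m^*=m^*(R)$. Let $N^*$ be the minimum, over $m\le m^*$, of $N_m$, $\delta_m$ and the number $N'$ of Lemma 3 associated with $\varepsilon_m,T,R$. By Part 3, some stage $m\le m^*$ is accepted. By (9), $|e(t_{m+1})|\le\varepsilon_m$, and then $|x(t_{m+1})|\le m+1$ by (8). Lemma 3 with $s=t_{m+1}$ gives (a) and (b).

*Part 5: the least UBST.* Take $y\equiv a$, $\eta=0$ and $z(t_0)=0$, and fix $m$. While the gains $\ell_0,\dots,\ell_m$ are used, $z/a$ solves (3) with input $1$ and gain $\ell/a$. So $z/a\to0$ uniformly as $a\to\infty$. For large $a$ we get $|z_0-u|\ge a/2>1$. Then no stage up to $m$ is accepted, and $e(t_{m+1})\ne0$. Since $t_{m+1}\to t_0+T_c$, no smaller UBST is valid. ∎

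**Remark 2.** The numbers $R$, $T$ and $N$ occur only in the analysis. The thresholds were obtained by compactness, but for $n=1$ they are explicit in terms of $\varepsilon_m$, and $v$ can be omitted. With $D=\lambda_1\ell_m+\max\{\Phi(t,\xi):t\in J_m,\ |\xi|\le m+2\}$, take

$$\delta_m=\min\Big\{\frac{\varepsilon_m}2,\ \frac{Dh_m^2}{16},\ \frac{\varepsilon_m^2}{(4\sqrt D+\lambda_0\sqrt{\ell_m})^2}\Big\}.$$

Indeed, the premises of (9) give $|e_0|\le2\delta_m$ on $J_m$. Integrate the equation for $e_0$ over the last $2\sqrt{\delta_m/D}$ time units of $J_m$. This yields a point there with $|e_1|\le(2\sqrt D+\lambda_0\sqrt{\ell_m})\sqrt{\delta_m}$. Since $|\dot e_1|\le D$ while $|e|\le2$, the conclusion of (9) follows.

The accuracy (5) is governed by the value of $\Phi$ at the true current state. The indistinguishability argument of Levant [18] shows that it is optimal up to the constant, at every signal.

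**Proposition 1.** *Consider any algorithm that is exact in the sense of Problem 1. Let $T\ge t_0+T_c$, $y\in\mathcal Y([t_0,T])$ and $0\le i\le n$. For every sufficiently small $N$ there is a noise $|\eta|\le N$ for which*

$$|z_i(T)-y^{(i)}(T)|\ge\tfrac14\,\Phi(T,x(T))^{\frac i{n+1}}N^{\frac{n+1-i}{n+1}}.$$

*Proof.* Let $\Lambda=\Phi(T,x(T))$ and define $h$ by $N=2\Lambda h^{n+1}/(n+1)!$. Let $y_\pm\in C^n$ agree with $y$ up to $T-h$ and have $y_\pm^{(n+1)}=\pm\Lambda/2$ afterwards. For small $h$, both are admissible and $|y^{(n+1)}|\le3\Lambda/2$ on $[T-h,T]$. Hence $|y_\pm-y|\le N$.

Put $q=n+1-i$. By exactness, the outputs $z_i(T)$ for the inputs $y_\pm$ differ by $\Lambda h^q/q!$. One of them differs from $y^{(i)}(T)$ by at least half of this. The claim follows from $q!\le((n+1)!)^{q/(n+1)}$. ∎

Next, we decide (H) in terms of the growth of $\Phi$.

**Theorem 3.** *(a) If $\Phi$ depends only on $(t,\xi_0,\xi_n)$, then (H) holds. In particular, for $n=1$, Problem 1 is solvable for every continuous positive $\Phi$.*

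*(b) Let $\alpha$ be continuous and positive, let $p_1,\dots,p_n>0$, and let*

$$\Phi(t,\xi)=\alpha(t,\xi_0)\Big(1+\sum_{j=1}^n|\xi_j|^{p_j}\Big).\tag{12}$$

*Problem 1 is solvable for all $t_0,T_c$ if*

$$jp_j\le n+1\quad\text{and}\quad\frac1{jp_j}+\frac1{p_n}\ge1\qquad\text{for all }1\le j<n.\tag{13}$$

*Otherwise it is solvable for no $t_0,T_c$.*

*Proof. Part 1: sufficiency.* For $\mu\in[1,n+1]$, put $b_j=j$ for $0\le j<n$ and $b_n=\mu-1$. We show that (H) holds if, for some $\mu$ and every $\rho$, there is $A$ such that

$$\Phi(t,\xi)\le A\omega^\mu\quad\text{whenever }\omega\ge1,\ t\le\rho,\ |\xi_j|\le\rho\,\omega^{b_j}\ (0\le j\le n).\tag{14}$$

In case (a), (14) holds with $\mu=1$. Under (13), take $\mu=n+1$ if $p_n\le1$, and $\mu=\min\{n+1,p_n/(p_n-1)\}$ otherwise. Then $b_jp_j\le\mu$ for $1\le j\le n$, which gives (14).

Let $y,y_k\in\mathcal Y(I)$ with $\|y_k-y\|_I\to0$. Put $M=1+\|x\|_I$ and $\rho=M+1+\max I$, and take $A\ge\rho$ as in (14). Set

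$$\theta=\frac1{3KA},\qquad\epsilon=\frac{\theta^n}{3K}.$$

Choose $[a,a+2d]\subset I$, with $d>0$, on which $|y-y(a)|\le\epsilon/2$. For large $k$, we have $|y_k|\le M$ and $|y_k-y(a)|\le\epsilon$ there.

The $n$-th difference quotient of $y_k$ at the nodes $a+id/n$, $0\le i\le n$, converges to that of $y$. By the mean value theorem, for large $k$ there is $s=s_k\in[a,a+d]$ with $|y_k^{(n)}(s)|\le M$. For $n=1$ this proves (H). For $n\ge2$, it remains to show that

$$\omega:=\max_{1\le j<n}|y_k^{(j)}(s)|^{1/j}\le\max\{1,1/d\}.$$

Suppose not. Then $J=[s,s+\theta/\omega]\subset[a,a+2d]$, and $|y_k^{(j)}(s)|\le M\omega^{b_j}$ for $0\le j\le n$. As long as $|y_k^{(j)}|\le\rho\,\omega^{b_j}$ for all these $j$, we have

$$|y_k^{(j+1)}|\le A\omega^{b_j+1},\qquad0\le j\le n.$$

For $j<n$ this follows from $b_{j+1}\le b_j+1$, and for $j=n$ from (14). Over $J$, each $y_k^{(j)}$ can thus change by at most $\omega^{b_j}/3$, so the bounds persist on all of $J$. In particular, $|y_k^{(n+1)}|\le A\omega^{n+1}$ on $J$. Applying (2) to $y_k-y(a)$ gives

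$$|y_k^{(j)}(s)|\le K\big(\epsilon\theta^{-j}+A\theta^{n+1-j}\big)\omega^j\le\tfrac23\omega^j,\qquad1\le j<n.$$

This contradicts the definition of $\omega$. Hence (H) holds, and Theorem 2 applies.

*Part 2: necessity.* Suppose that (13) fails for some $j<n$. We construct hidden oscillations on an arbitrary interval $I$. Part 1 of the proof of Theorem 2 then excludes a solution for every $t_0,T_c$.

Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,1]$. For an integer $q\ge2$, extend $\chi^q$ to a smooth even function $G_0$ with $G_0(t+2)=-G_0(t)$. Then $|G_0'|\le c_1|G_0|^{1-1/q}$ for some $c_1$, and $G_0'$ vanishes outside

$$\Sigma=\{t:\operatorname{dist}(t,\mathbb Z)\ge1/3\}.$$

Let $G_{i+1}$ be the unique antiderivative of $G_i$ with $G_{i+1}(t+2)=-G_{i+1}(t)$. By uniqueness, $G_i$ has the parity of $i$. Thus $G_i(0)=0$ for odd $i$, and $G_i(1)=0$ for even $i$.

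We have $G_1>0$ on $(0,1]$. Inductively, for $i\ge1$, $G_{i+1}$ is strictly monotone on $[0,1]$ and vanishes at an endpoint, so it has no zero in $(0,1)$. Each $|G_i|$ is even and $2$-periodic. Hence, for some $c_2>0$,

$$|G_{n-j}|\ge c_2\ \text{ on }\Sigma,\qquad|G_0|+|G_1|\ge c_2\ \text{ on }\mathbb R.$$

For $\sigma\in(0,1)$, let $y_\omega(t)=\omega^{-\sigma}G_n(\omega t)$. As $\omega\to\infty$, $y_\omega$ tends uniformly to the admissible signal $0$, while

$$|y_\omega^{(n-1)}|+|y_\omega^{(n)}|\ge c_2\,\omega^{n-1-\sigma}\to\infty.$$

It remains to verify (1) for large $\omega$. Only times with $\omega t\in\Sigma$ matter. Put $W=|y_\omega^{(n)}(t)|$ and $\alpha_0=\min_{I\times[-1,1]}\alpha$. At these times the right-hand side of (1) is at least

$$\alpha_0\big(c_2^{p_j}\omega^{(j-\sigma)p_j}+W^{p_n}\big).\tag{15}$$

If $jp_j>n+1$, choose $\sigma$ with $(j-\sigma)p_j>n+1$. Then (15) exceeds $|y_\omega^{(n+1)}|=O(\omega^{n+1})$ for large $\omega$.

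Otherwise $p_n>1$ and $jp_j>p':=p_n/(p_n-1)$. Choose $q$ large and $\sigma$ small so that $(1+n/q)p'<(j-\sigma)p_j$. By Young's inequality, for $\omega\ge1$,

$$|y_\omega^{(n+1)}|\le c_1\omega^{1+(n-\sigma)/q}W^{1-1/q}\le c_1\omega^{1+n/q}(1+W)\le\alpha_0W^{p_n}+c_3\,\omega^{(1+n/q)p'},$$

with $c_3$ independent of $\omega$. This is again below (15) for large $\omega$. ∎

Under large noise, the algorithm of Theorem 2 may reject every stage, or escape during tracking. We finally determine when this can be prevented.

Call a solution of Problem 1 *bounded* if, from a given initial state, it is defined for every bounded measurable input, and its output on $[t_0+T_c,T]$ is bounded in terms of $T$ and $\|u\|_{[t_0,T]}$. Say that $\Phi$ satisfies **(B)** if, for all $0\le t_0<a\le T$ and $\rho>0$,

$$\sup\big\{|x(t)|:\ t\in[a,T],\ y\in\mathcal Y([t_0,t]),\ \|y\|_{[t_0,t]}\le\rho\big\}<\infty.\tag{16}$$

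**Theorem 4.** *Problem 1 has a bounded solution for every $t_0,T_c$ if and only if (B) holds. In that case, the algorithm can be modified so that all conclusions of Theorem 2 remain valid and, for every bounded input, its gain on $[t_0,T]$ is bounded in terms of $T$, $\|u\|_{[t_0,T]}$ and $|z(t_0)|$.*

*For the bounds (12), (B) holds if $\max_{1\le j\le n}jp_j<n+1$ and fails if this maximum exceeds $n+1$.*

*Proof.* For necessity, take $T_c=a-t_0$ and extend each signal in (16) by a constant after time $t$. By causality and exactness, the output at $t$ is $x(t)$. Boundedness gives (16).

Conversely, (B) implies (H). Let $\beta(T,\rho)$ be the supremum in (16) for $a=t_1$. It is nondecreasing in both arguments. Put $U(t)=1+\|u\|_{[t_0,t]}$ and make two changes.

- Accept stage $m$ also when $m\ge m^*(R_m)$, where $R_m=\max\{|z(t_0)|,\ U(t_{m+1}),\ \beta(t_{m+1},U(t_{m+1}))\}$.
- During tracking use $\ell=\min\{\Phi(t,z),\bar\ell(t)\}$, where $\bar\ell(t)=3\max\{\Phi(s,\xi):s\le t,\ |\xi|\le\beta(t,U(t))\}$.

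Both $R_m$ and $\bar\ell$ are bounded in terms of the stated quantities. Hence so are the index of the accepted stage, the gain and, by Gronwall's inequality, $z$.

If $N\le1$, then (10) holds with $R=R_m$. So, for $N\le N_m$, a stage accepted by the new rule satisfies (8) anyway. Also $\bar\ell\ge3\Phi(t,x)$, so the cap is inactive wherever (6) holds, and the proof of Lemma 3 is unchanged. Thus the conclusions of Theorem 2 persist.

Now consider (12) with $jp_j<n+1$ for all $j$. For $y$ as in (16), let $D=1+\|y^{(n+1)}\|_{[t_0,t]}$. Inequality (2) on subintervals of length $(a-t_0)D^{-1/(n+1)}$ gives $|y^{(j)}|\le K_1D^{j/(n+1)}$. Then (1) gives

$$D\le K_2\Big(1+\sum_jD^{jp_j/(n+1)}\Big),$$

with $K_1,K_2$ independent of $y$ and $t$. This bounds $D$, and (B) follows.

If $jp_j>n+1$ for some $j<n$, even (H) fails. If $np_n>n+1$, take $\sigma\in(0,1)$ with $(n-\sigma)p_n>n+1-\sigma$, and take $T>a$. Then $(T-t)^\sigma$ satisfies (1) on $[T-d,T)$ for small $d$. Extend it to the left by its Taylor polynomial of degree $n$. The resulting signal is bounded and its derivative is not, so (16) fails. ∎

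## 4. Examples and state-of-the-art comparison

**Example 1** (bounds depending on time). Let $\Phi=L(t-t_0)$, with $L$ continuous and positive, extended by a constant for $t<t_0$. This bound is dominated by one of the form (12) with small exponents, so (B) holds. Theorem 4 gives a predefined-time exact differentiator of any order, with $T_c$ as its least UBST. The assumption on $|\dot L|/L$ made in [1, 10] is not needed. The gain stays finite for every bounded input, whereas the TBG gain in the main theorem of [1] diverges at the deadline.

For constant $L$, the noise bounds of [11] are sharper than (5) and hold at all noise levels. We do not improve on them for that class.

**Example 2** (first order, cubic growth). Consider $\ddot y=d_1(t)\dot y^3+d_2(t)$, with unknown measurable $|d_1|,|d_2|\le1$, and take $\Phi=1+|\dot y|^3$. For every $b$, the signal $y=-\sqrt{2(b-t)}$ solves $\ddot y=\dot y^3$. It stays bounded as $t\to b$, while $\ddot y\to\infty$.

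Hence no locally bounded function of $t$ and $\sup_{s\le t}|y(s)|$ bounds $\ddot y$ on this class, and the assumptions of [1, 5, 10, 11] fail. Nevertheless, Theorems 2 and 3(a) give one differentiator that recovers $\dot y$ from $t_0+T_c$ on, for every solution and for as long as it exists. The same signals violate (B) and show that no solution of Problem 1 for this class is bounded.

**Example 3** (second order). For $|y^{(3)}|\le1+|\dot y|^p+|\ddot y|^q$ with $p,q>0$, Problem 1 is solvable exactly when

$$p\le3\qquad\text{and}\qquad\frac1p+\frac1q\ge1.$$

Thus $(p,q)=(2,2)$, $(3,3/2)$ and $(1,100)$ are solvable. For $(p,q)=(2,3)$ no algorithm solves the problem, whatever its memory or gains.

## 5. Conclusion

For known continuous positive bounds that depend on the unmeasured derivatives, we characterized when predefined-time exact differentiation, robust to small noise, is possible for every initial time and deadline. Hidden oscillations are the only obstruction. They never occur at first order, and for power laws they are absent exactly under (13). In their absence, a sampled TBG gain, switched off by a test on measured quantities, solves the problem.

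Three questions remain. The accuracy (5) is proved only below a noise level that depends on the signal, the initial condition and the horizon. The constants $\gamma$ and, for $n\ge2$, $\delta_m$ come from compactness, so practical tuning rules are still needed. Finally, for power laws we have not decided (B) when $\max_jjp_j=n+1$.
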